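# Solving Adversarial Robustness Games over All Classifiers by Damped Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adversarial robustness game in which the defender may play any classifier. We prove that a damped form of adversarial training is a contraction, so its last iterate converges geometrically. When the features are independent given the label, it runs in polynomial time and returns a sum of one-feature functions that competes with every classifier. Under $\ell_\infty$ attacks, it learns the optimal robust risk with no parametric or smoothness assumption. Under other $\ell_p$ attacks, it does so up to a factor in the radius that is independent of the dimension. This factor tends to one unless some feature is both strongly informative and expensive to attack, and we show that this exception is necessary for such sums. We also determine exactly which features an $\ell_\infty$ equilibrium discards.

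## 1 INTRODUCTION

Adversarial training (AT) repeatedly attacks a model and refits it to the attacked data (Madry et al., 2018). Balcan et al. (2023) analyzed this loop as a zero-sum game, for linear models, $\ell_\infty$ attacks, and features that are independent given the label. They showed that the loop can fail to converge, although the game has a Nash equilibrium that ignores every feature with a small mean. Their method for reaching it uses the closed form of the best attack on a linear model. They left open what can be done for models, such as neural networks, that have no such formula.

The natural target is the value of the game when the defender is unrestricted. This is the smallest robust risk that any architecture can attain. Both players then have exponentially large strategies, and even finding a best attack is intractable in general. Under cryptographic assumptions, some restriction on the data is unavoidable (Bubeck et al., 2019; Degwekar et al., 2019).

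In this work, we keep the independence assumption and remove the others. The defender may use any classifier, and the features may have arbitrary unknown distributions. The adversary may have any budget that adds up across features, which covers $\ell_0$, $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks.

Our main result (Theorem 2) is that this game can be approximately solved from samples in polynomial time. The solution has two parts: a classifier of the form $\operatorname{sign}(\sum_i f_i(x_i))$, and a single attack, with a somewhat larger budget, against which no classifier does appreciably better. For $\ell_\infty$ attacks the two budgets are equal. For other norms their ratio does not depend on the dimension. It tends to one when the budget is large compared with the range of one feature, or when the features are individually weak. To our knowledge, this is the first polynomial-time algorithm that attains the optimal $\ell_\infty$ robust risk for arbitrary independent features, and the first dimension-free guarantee of this kind for the other norms.

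The algorithm is AT with two changes: the attack is slightly randomized, and the defender moves only part of the way to its best response. We prove that these dynamics converge even for dependent features, and we locate the largest safe step size within a factor of two (Theorem 1). Independence keeps every iterate additive, which makes each round cheap.

## 2 RELATED WORK

### 2.1 Adversarial Robustness

The optimal robust risk has a dual description through optimal transport, and equilibria exist in great generality (Bhagoji et al., 2019; Pydi and Jog, 2021; Frank and Niles-Weed, 2024). These results do not give efficient classifiers in high dimension. Explicit high-dimensional solutions are known mainly for two Gaussians with a common covariance (Bhagoji et al., 2019; Dan et al., 2020), including an asymptotic solution for $\ell_0$ attacks (Delgosha et al., 2022).

Li and Telgarsky (2023) show that shallow networks approach the optimal robust risk when given an optimal attack. Zhang et al. (2026) obtain nonparametric rates under regularity conditions. Another line of work competes with a fixed class of classifiers, either statistically (Montasser, 2026; Hanneke and Shaeiri, 2026) or computationally (Awasthi et al., 2019; Lange et al., 2026).

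The closest earlier idea comes from robust testing. Huber (1965) and Huber and Strassen (1973) construct least favorable pairs of distributions, and multiply their likelihood ratios over independent observations. The existence statement in our Theorem 3 is this classical argument applied to $\ell_\infty$ attacks. The argument needs a separate constraint for each observation, and its conclusion fails for a shared budget (Theorem 4). Shared budgets have been studied asymptotically for identically distributed observations (Barni and Tondi, 2016; Yu, 2023). Theorem 2 is non-asymptotic, allows every feature to be different, and gives a learning algorithm.

### 2.2 Dynamics in Games

Best-response dynamics converge in continuous time for convex-concave games (Hofbauer and Sorin, 2006). No-regret methods solve robust classification after averaging the iterates (Feige et al., 2015). We borrow priced perturbations from Sinha et al. (2018) and entropy-regularized attacks from Meunier et al. (2021). Our contraction proof resembles the analysis of unbalanced Sinkhorn iterations by Chizat et al. (2018), and uses an observation of Crandall and Tartar (1980). We pass from prices to budgets by the principle of Everett (1963).

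## 3 SETUP

The label $y$ is uniform on $\{-1,+1\}$. Given $y$, the input $x$ has law $P_y$ on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. Each $\mathcal X_i$ has at most $m$ elements, where $m\ge2$; pixel values are an example. Real-valued features are treated in Corollary 2 and Sections 5.2 and 5.3.

Moving $x$ to $z$ has a known cost $c(x,z)\in[0,\infty]$, with $c(x,x)=0$. The following two assumptions are used from Section 5 onward.

**Assumption 1** (Independent features). $P_y=P_{y,1}\otimes\dots\otimes P_{y,d}$ for both labels.

**Assumption 2** (Separable cost). $c(x,z)=\sum_i c_i(x_i,z_i)$, where $c_i\ge0$ and $c_i(a,a)=0$.

The adversary may spend at most a budget $r$. The usual threat models are special cases.

- For $\ell_p$ attacks of radius $\varepsilon$, take $c_i(a,b)=|a-b|^p$ and $r=\varepsilon^p$.
- For $\ell_0$ attacks, take $c_i(a,b)=\mathbf 1\{a\ne b\}$.
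- For $\ell_\infty$ attacks, take $c_i(a,b)=0$ if $|a-b|\le\varepsilon$ and $\infty$ otherwise. Here the value of $r$ is irrelevant.

Running times count arithmetic operations, including $\exp$ and $\ln$.

### 3.1 The Unrestricted Adversarial Robustness Game

The defender chooses any $h:\mathcal X\to\{-1,+1\}$. The adversary chooses an *attack* $A$, which draws $z$ from a distribution $A_y(\cdot\mid x)$. The attack has budget $r$ if $c(x,z)\le r$ always. The adversary's utility is $U(A,h)=\mathbb P(h(z)\ne y)$. The robust risk and its optimum are

$$R_r(h)=\mathbb P\big(\exists w:\ c(x,w)\le r,\ h(w)\neq y\big),\qquad V_r=\min_h R_r(h).$$

**Definition 1** (Equilibrium gap). $\operatorname{Gap}_r(A,h)=R_r(h)-\min_{h'}U(A,h')$.

If $A$ has budget $r$, the gap is the sum of what the two players can gain by deviating. It is zero exactly at a Nash equilibrium. If $A$ has budget $r'$, then

$$R_r(h)\le V_{r'}+\operatorname{Gap}_r(A,h). \tag{1}$$

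A classifier is *additive* if it predicts $+1$ exactly when $\sum_i f_i(z_i)>\theta$, for some functions $f_i$ and threshold $\theta$. On finite sets of real values, this is a ReLU network with one hidden layer and at most $dm$ units.

### 3.2 Adversarial Training as a Damped Best-Response Strategy

Assume that $P_+$ and $P_-$ have full support. Mixing in a small amount of the uniform distribution ensures this. Fix a temperature $\tau>0$, prices $\lambda_+,\lambda_->0$, and a step size $\gamma\in(0,1]$. Given a score $f:\mathcal X\to\mathbb R$, one round of *damped AT* has two steps.

1. The adversary plays the attack
$$A^f_y(z\mid x)\ \propto\ \exp\Big(-\frac{y f(z)+\lambda_y c(x,z)}{\tau}\Big).$$
Let $Q^f_y$ be the resulting law of $z$ given $y$.

2. The defender computes $B(f)=\ln(Q^f_+/Q^f_-)$ and replaces $f$ by
$$T(f)=(1-\gamma)f+\gamma B(f).$$

The score $B(f)$ minimizes the logistic loss on the attacked data over all functions. For costs in $\{0,\infty\}$, alternating best response corresponds to $\gamma=1$ and $\tau\to0$.

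## 4 CONVERGENCE OF ADVERSARIAL TRAINING

In this section, $\mathcal X$ is any finite set with at least two points, and the features may be dependent.

**Theorem 1** (Dynamics of damped AT).

1. *The map $B$ has a unique fixed point $f^*$. If $\gamma\le\tau/(\tau+2)$, then from every starting point*
$$\|f^{(t)}-f^*\|_\infty\le(1-\gamma)^t\,\|f^{(0)}-f^*\|_\infty .$$
2. *If $\gamma\ge2\tau/(\tau+2)$, there is a game with one binary feature in which the iterates fail to converge from every non-constant starting point.*

*Proof.* Define

$$S_yf(z)=y\tau\ln\sum_x\frac{P_y(x)\,e^{-\lambda_yc(x,z)/\tau}}{\sum_w e^{-(yf(w)+\lambda_yc(x,w))/\tau}}.$$

This is finite, because $P_y(z)>0$ and $c(z,z)=0$. We have $\ln Q_y^f=y(S_yf-f)/\tau$. Hence

$$B(f)=\frac{S_+f+S_-f-2f}{\tau},\qquad T(f)=\Big(1-\gamma-\frac{2\gamma}{\tau}\Big)f+\frac\gamma\tau\,(S_+f+S_-f). \tag{2}$$

For either label, $f\le g$ implies $S_yf\le S_yg$. Also $S_y(f+a)=S_yf+a$ for constants $a$. Applying these facts to $f\le g+\|f-g\|_\infty$, and then exchanging $f$ and $g$, gives

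$$\|S_yf-S_yg\|_\infty\le\|f-g\|_\infty.$$

If $\gamma\le\tau/(\tau+2)$, the coefficients of $f$, $S_+f$ and $S_-f$ in $T(f)$ are nonnegative and sum to $1-\gamma$. So $T$ is a contraction with factor $1-\gamma$. Its fixed points are those of $B$, which proves the first claim.

For the second claim, take $\mathcal X=\{0,1\}$ and $c\equiv0$. Then $S_+f$ and $S_-f$ are constant. By (2), each round multiplies $f(1)-f(0)$ by $1-\gamma-2\gamma/\tau\le-1$. ∎

Thus a sharper attack requires a proportionally smaller step. This is consistent with the experiments of Balcan et al. (2023), in which AT deteriorates as the defender takes more gradient steps per round.

The fixed point answers an adversary who pays a price, while the game imposes a budget. The next lemma connects the two. Fix $\eta\in(0,1/2]$, and draw $\theta$ uniformly from $[-\eta,\eta]$. Let $h_{f,\theta}$ predict $+1$ exactly when $f>\theta$. The threshold is drawn once and is known to the adversary.

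We allow training to forbid some moves. That is, it may use a cost $\bar c$ with $\bar c(x,z)\in\{c(x,z),\infty\}$ and $\bar c(x,x)=0$.

**Lemma 1** (From prices to budgets). *Let $f$ be the fixed point for the cost $\bar c$, and let $z$ be drawn from $A^f$. Suppose that*

$$\min_v\{yf(v)+\lambda_y\bar c(x,v)\}\le yf(w)+\lambda_yr\quad\text{whenever } c(x,w)\le r. \tag{3}$$

*This is automatic if $\bar c=c$. Let $A$ be the attack that plays $z$ if $c(x,z)\le r'$, and $x$ otherwise. Then for every score $\tilde f$,*

$$\mathbb E_\theta\operatorname{Gap}_r(A,h_{\tilde f,\theta})\le\frac\eta2+\frac{\tau\ln|\mathcal X|+\|\tilde f-f\|_\infty}{2\eta}+\mathbb E\min\Big\{1,\frac{\lambda_y(r-c(x,z))_+}{2\eta}\Big\}+\mathbb P\big(c(x,z)>r'\big).$$

*Proof.* Let $\rho(t)=\mathbb P(\theta\ge t)$. This function is nonincreasing, takes values in $[0,1]$, and is $\frac1{2\eta}$-Lipschitz. By symmetry of $\theta$,

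$$\mathbb E_\theta R_r(h_{\tilde f,\theta})=\mathbb E\,\rho\Big(\min_{w:\,c(x,w)\le r}y\tilde f(w)\Big),\qquad \mathbb E_\theta U(A^f,h_{f,\theta})=\mathbb E\,\rho(yf(z)).$$

Replacing $\tilde f$ by $f$ changes the first quantity by at most $\|\tilde f-f\|_\infty/(2\eta)$.

*The attack is nearly a best response.* Put

$$\Delta=yf(z)+\lambda_y\bar c(x,z)-\min_v\{yf(v)+\lambda_y\bar c(x,v)\}\ \ge0.$$

The mean energy of a Gibbs distribution exceeds the minimum energy by at most $\tau$ times its entropy. So $\mathbb E\Delta\le\tau\ln|\mathcal X|$. Almost surely $\bar c(x,z)=c(x,z)$. By (3), every $w$ with $c(x,w)\le r$ satisfies

$$yf(w)\ge yf(z)-\Delta-\lambda_y(r-c(x,z))_+ .$$

Applying $\rho$ and taking expectations gives

$$\mathbb E_\theta R_r(h_{f,\theta})\le\mathbb E_\theta U(A^f,h_{f,\theta})+\frac{\tau\ln|\mathcal X|}{2\eta}+\mathbb E\min\Big\{1,\frac{\lambda_y(r-c(x,z))_+}{2\eta}\Big\}.$$

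*The classifier is nearly a best response.* Since $f=\ln(Q^f_+/Q^f_-)$, the classifier $h_{f,0}$ minimizes $U(A^f,\cdot)$. It differs from $h_{f,\theta}$ only where $|f|\le\eta$. At such points,

$$|Q^f_+-Q^f_-|=(Q^f_++Q^f_-)\tanh(|f|/2)\le\tfrac\eta2\,(Q^f_++Q^f_-).$$

Hence $U(A^f,h_{f,\theta})\le\min_hU(A^f,h)+\eta/2$.

Finally, $U(A^f,h)\le U(A,h)+\mathbb P(c(x,z)>r')$ for every $h$. Adding the bounds proves the lemma. ∎

**Corollary 1** (The last iterate is nearly optimal). *Consider arbitrary perturbation sets, each containing its clean point, encoded by a cost in $\{0,\infty\}$. Run damped AT from $f^{(0)}=0$, with $\tau=\eta^2/\ln|\mathcal X|$ and $\gamma=\tau/(\tau+2)$. If*

$$t\ge3\eta^{-2}\ln|\mathcal X|\cdot\ln\big(1+\|f^*\|_\infty/\eta^2\big),$$

*then the expected robust risk of $h_{f^{(t)},\theta}$ exceeds the optimum over all classifiers by at most $3\eta/2$.*

*Proof.* Since $\gamma\ge\tau/3$, Theorem 1 gives $\|f^{(t)}-f^*\|_\infty\le\eta^2$. Apply Lemma 1 with $r=r'=0$, and then (1). ∎

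## 5 PROPERTIES OF THE NASH EQUILIBRIUM

### 5.1 An Additive Equilibrium Can Be Learned in Polynomial Time

A round of damped AT updates a function on up to $m^d$ points. Independence reduces this to $d$ functions on at most $m$ points each.

**Lemma 2** (AT preserves additivity). *Under Assumptions 1 and 2, if $f=\sum_if_i$, then $A_y^f$ perturbs the features independently and $T(f)=\sum_iT_i(f_i)$. Here $T_i$ is damped AT for feature $i$ alone. In particular, $f^*$ is the sum of the one-feature fixed points.*

*Proof.* The weights defining $A^f_y$ factor over the features. Since $P_y$ is a product, so is $Q_y^f$, and $B(f)$ is the sum of the one-feature log-likelihood ratios. The sum of the one-feature fixed points is therefore a fixed point, and it is the only one by Theorem 1. ∎

This trains on each feature separately, although the features share one budget. The link between them is the price. We choose the prices so that the attack spends slightly more than $r$ on average. Its total cost is a sum of independent terms, so it concentrates if no term is large, and the last two terms of Lemma 1 become small. There are two reasons why a feature may never receive a large share of the budget.

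**Definition 2** (Cheap and weak features). Fix $r>0$, $\alpha\in(0,1]$ and $\eta\in(0,1/2]$.

- Feature $i$ is *cheap* if every value of $c_i$ that is at most $r$ is at most $\alpha r$.
- Feature $i$ is *weak* if $P_{y,i}\le e^{\alpha\eta^2/8}P_{-y,i}$ for both labels.

For $\alpha=1$ every feature is cheap, so the following theorem applies to all independent features.

**Theorem 2** (Damped AT solves the unrestricted game). *Suppose that Assumptions 1 and 2 hold and that every feature is cheap or weak. Let*

$$r^+=r\Big(1+4\sqrt{\alpha\ln(1/\eta)}\Big)^2 .$$

*There is an algorithm, using $\operatorname{poly}(d,m,1/\alpha,1/\eta)$ time and labeled examples, that outputs an additive classifier $h$ and an attack $A$ of budget $r^+$ with*

$$\mathbb E\operatorname{Gap}_r(A,h)\le5\eta .$$

*In particular, $\mathbb E\,R_r(h)\le V_{r^+}+5\eta$. The expectation is over the sample and the threshold. If all features are cheap, $O(dm/\eta^2)$ examples of each class suffice.*

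The proof is in Appendices A and B. The attack $A$ perturbs the features independently, and gives up in the rare event that it exceeds its budget. It is nearly as harmful to every classifier as the worst attack of budget $r$ is to $h$.

The table gives the ratio between the radius of the benchmark and the radius at which $h$ is evaluated. Here $L=\ln(1/\eta)$ and $p<\infty$.

| Setting | $\alpha$ | Ratio of radii |
|---|---|---|
| $\ell_\infty$, any radius | $1$ | $1$ |
| $\ell_0$, at most $k$ changed features | $1/k$ | $(1+4\sqrt{L/k})^2$ |
| $\ell_p$, radius $\varepsilon\ge1$, features in $[0,1]$ | $\varepsilon^{-p}$ | $(1+4\sqrt{L/\varepsilon^p})^{2/p}$ |
| $\ell_p$, any radius, log-likelihood ratio of each feature in $[-\nu,\nu]$, $0<\nu\le\eta^2/8$ | $8\nu/\eta^2$ | $(1+4\sqrt{8\nu L}/\eta)^{2/p}$ |
| $\ell_p$, any radius, any features | $1$ | $(1+4\sqrt L)^{2/p}$ |

The fourth row concerns data with many weakly informative features, the regime highlighted by Tsipras et al. (2019). For $\nu=\tilde O(d^{-1/2})$ and fixed $\eta$ and $p$, the ratio is $1+\tilde O(d^{-1/4})$.

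For real-valued features and an $\ell_p$ attack of radius $\varepsilon$, write $R(h;\varepsilon)$ for the robust risk. Write $V(\varepsilon)$ for its infimum over all Borel classifiers on $\mathbb R^d$. Probabilities are taken in the completed measure.

**Corollary 2** (Real-valued features). *Suppose that the features are independent given the label and have arbitrary distributions on $[0,1]$.*

1. *For $p=\infty$, an additive classifier with $\mathbb E\,R(h;\varepsilon)\le V(\varepsilon)+6\eta$ can be learned in time $\operatorname{poly}(d,1/\varepsilon,1/\eta)$.*
2. *For $1\le p<\infty$, suppose that $\alpha\ge\min\{1,\varepsilon^{-p}\}$ or that all features are weak. Then an additive classifier with $\mathbb E\,R(h;\varepsilon)\le V(\varepsilon^+)+5\eta$ can be learned in time $\operatorname{poly}(d,1/\varepsilon,1/\alpha,1/\eta)$, where*
$$\varepsilon^+=(1+\eta)\Big(1+4\sqrt{\alpha\ln(1/\eta)}\Big)^{2/p}\varepsilon .$$

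The proof is in Appendix C. The first part loses nothing in the radius and does not require densities.

### 5.2 Which Features an Equilibrium Discards

For $\ell_\infty$ attacks, there is an exact additive equilibrium. In this subsection the features have arbitrary Borel laws on $\mathbb R$, and the labels may have any probabilities $\pi_+,\pi_->0$. Recall that $W_\infty(P,Q)\le\varepsilon$ means that $P$ and $Q$ can be coupled at distance at most $\varepsilon$ almost surely.

**Definition 3** (Erasable feature). Feature $i$ is *erasable* if $W_\infty(P_{+,i},P_{-,i})\le2\varepsilon$.

This is the exact-matching case of an alternative notion of non-robustness that Balcan et al. (2023) mention in their appendix.

**Theorem 3** (Exact equilibrium for $\ell_\infty$ attacks). *Suppose that Assumption 1 holds.*

1. *There are an additive score $F$, with values in $[-\infty,\infty]$, and an attack $A$ that acts on the features independently, such that $(A,\operatorname{sign}F)$ is a Nash equilibrium over all classifiers. The pair $(A,F)$ is also a Nash equilibrium for the logistic loss over all scores. If the marginals have no atoms, $A$ can be deterministic.*
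2. *The score $F$ can be chosen to ignore all erasable features. Every equilibrium score for the logistic loss equals $F$ almost surely on the data attacked at that equilibrium.*
3. *Deleting a feature that is not erasable strictly increases the value for the logistic loss, unless the value after deletion is zero.*

*Proof.* Let $\phi(t)=\ln(1+e^{-t})$. We use the following one-dimensional case of the existence and duality theorems of Frank and Niles-Weed (2024). For each $i$, there are a Borel function $f_i:\mathbb R\to[-\infty,\infty]$ and laws $Q_{y,i}$ with $W_\infty(P_{y,i},Q_{y,i})\le\varepsilon$ such that

$$\sum_y\int\sup_{|w-x|\le\varepsilon}\phi(yf_i(w))\,dP_{y,i}(x)=\inf_g\sum_y\int\phi(yg)\,dQ_{y,i}.$$

Both sides are finite, and $\sum_y\int\phi(yf_i)\,dQ_{y,i}$ lies between them. So all three quantities are equal, which has two consequences.

(a) $f_i=\ln(dQ_{+,i}/dQ_{-,i})$ almost everywhere for $Q_{+,i}+Q_{-,i}$.

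(b) Under any coupling $(x_i,z_i)$ of $P_{y,i}$ and $Q_{y,i}$ at distance at most $\varepsilon$, almost surely
$$yf_i(z_i)=\inf_{|w-x_i|\le\varepsilon}yf_i(w)>-\infty .$$

If feature $i$ is erasable, couple its two laws at distance at most $2\varepsilon$. Taking both $Q_{y,i}$ to be the law of the midpoint, with $f_i\equiv0$, also satisfies (a) and (b). We make this choice.

Let $A$ apply such couplings independently. We may use the monotone couplings, which are deterministic when the marginals have no atoms. Put

$$F(z)=\ln(\pi_+/\pi_-)+\sum_if_i(z_i).$$

By (b), almost surely no point within distance $\varepsilon$ of $x$ involves both $+\infty$ and $-\infty$, so such sums may be defined arbitrarily. By (a) and independence, $F$ is the log-odds of the label given the attacked input. It is therefore a best response for the logistic loss, and its sign is a best response for the zero-one loss. By (b), the attack minimizes $yF$ over the whole $\ell_\infty$ ball, so it is a best response for both losses. This proves part 1.

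Let $(A',F')$ be another equilibrium for the logistic loss. Equilibria of a zero-sum game are interchangeable, so both $F$ and $F'$ are best responses to $A'$. The logistic best response is almost surely unique. This proves part 2.

The logistic value is the conditional entropy $H(y\mid z)$. The same construction without feature $i$ gives the value $H(y\mid z_{-i})$. If feature $i$ is not erasable, the triangle inequality shows that $Q_{+,i}\ne Q_{-,i}$. Then $z_i$ carries positive information about $y$ whenever $z_{-i}$ leaves $y$ uncertain. This proves part 3. ∎

When the class means are $\pm\mu_i$, erasability implies $|\mu_i|\le\varepsilon$, the criterion of Balcan et al. (2023). The two criteria agree if the two laws are translates of each other. They differ in general. A feature with laws $\mathcal N(0,1)$ and $\mathcal N(0,4)$ is discarded by the linear equilibrium, but is not erasable at any radius.

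Theorem 3 also gives a guarantee for dependent features, by the standard aggregation of pairwise tests (see Goldenshluger et al., 2015).

**Corollary 3** (Mixtures). *If each class is a mixture of $k$ product distributions, then an OR of ANDs of $k^2$ additive classifiers has $\ell_\infty$ robust risk at most $kV(\varepsilon)$.*

*Proof.* Weight every component by its probability in the joint distribution. Let $h_{ab}$ be an optimal additive classifier for positive component $a$ against negative component $b$, and let $V_{ab}$ be its weighted robust risk. Predict $+1$ if there is an $a$ such that $h_{ab}=+1$ for all $b$.

An error on a component implies an error by some $h_{ab}$ that involves this component. So the robust risk is at most $\sum_{a,b}V_{ab}$. The pairs $(a,b)$ split into $k$ perfect matchings, and the sum over each matching is at most $V(\varepsilon)$. ∎

### 5.3 Limits of Additivity

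Among the $\ell_p$ norms, exact optimality of additive classifiers is special to $p=\infty$.

**Theorem 4** (Additive classifiers can be suboptimal). *For every $1\le p<\infty$, there are $\varepsilon_p>1$ and a distribution with two independent features such that $V(\varepsilon)=1/6$ for all $1\le\varepsilon<\varepsilon_p$, while every additive classifier has $R(h;1)\ge1/4$.*

*Proof.* Let $a=2^{-1/p}$, so that $\|(a,a)\|_p=1$. Let $\varepsilon_p=\frac12\|(1+a,2a)\|_p$, which lies in $(1,2)$. Define the features as follows.

| Label | $x_1$ | $x_2$ |
|---|---|---|
| $+1$ | $0$ w.p. $2/3$, and $10$ w.p. $1/3$ | uniform on $\{-a,10\}$ |
| $-1$ | $1+a$ w.p. $1/3$, and $11+a$ w.p. $2/3$ | uniform on $\{a,10\}$ |

There are eight atoms, each of mass $1/6$ or $1/12$. For $1\le\varepsilon<\varepsilon_p$, only two pairs of oppositely labeled atoms have intersecting balls. They are $(0,10),(1+a,10)$ and $(10,10),(11+a,10)$. An optimal classifier gives up the lighter atom of each pair, so $V(\varepsilon)=1/6$.

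A classifier with $R(h;1)<1/4$ must be robustly correct on the other six atoms. This forces

$$h(1,10)=+1,\qquad h(10+a,10)=-1,\qquad h(1,0)=-1,\qquad h(10+a,0)=+1 .$$

For an additive classifier, the first two values give $f_1(1)>f_1(10+a)$. The last two give the reverse inequality. ∎

## 6 DISCUSSION

For independent features, removing every restriction on the model leaves the robustness game tractable. Damped AT converges, stays within the additive scores, and produces an attack that certifies its near-optimality. Under $\ell_\infty$ attacks, deeper networks cannot improve on a single hidden layer. Under a shared budget, they can gain only a dimension-free factor in the radius, apart from an arbitrarily small fixed error.

Our results have three main limits. The convergence theorem allows dependent features, but the polynomial running time does not. The update acts on scores, and we do not analyze gradient descent on the weights of a general network. Finally, for $p<\infty$ and features that are neither cheap nor weak for small $\alpha$, we obtain only a dimension-free ratio of radii. By Theorem 4, a ratio tending to one in that case would require non-additive classifiers. We leave open whether they can be found efficiently.

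## A PROPERTIES OF THE ONE-FEATURE FIXED POINT

**Lemma 3.** *Consider one feature with at most $m$ values, each of probability at least $\kappa>0$ in both classes. Suppose that all finite costs are at most $1$, and that $\tau\le1$. Let $f$ be the fixed point.*

1. *$\|f\|_\infty\le\ln(m/\kappa)$.*
2. *Changing each price by at most $\xi$ changes every probability $A_y^f(z\mid x)$ by a factor between $e^{-10\xi/\tau^2}$ and $e^{10\xi/\tau^2}$. This includes the effect of the change in $f$.*
3. *Suppose that $|\ln(P_+/P_-)|\le\omega$, where $0<\omega\le1$, and that $m\,e^{-\omega/(2m\tau)}\le\kappa\omega/8$. Then $\|f\|_\infty\le2\omega$.*

*Proof.* Write $Q_y=Q^f_y$.

*Part 1.* Let $a$ maximize $f$. From the input $a$ with label $-1$, no move has a larger weight than staying at $a$. So $A^f_-(a\mid a)\ge1/m$ and $Q_-(a)\ge\kappa/m$. Hence

$$f(a)=\ln\frac{Q_+(a)}{Q_-(a)}\le\ln(m/\kappa).$$

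The lower bound is symmetric.

*Part 2.* Each nonzero factor $e^{-\lambda_yc/\tau}$ changes by a factor within $e^{\pm\xi/\tau}$. So $S_yg$ changes by at most $2\xi$, for every fixed $g$. By (2), the fixed point satisfies $(\tau+2)f=S_+f+S_-f$. The new fixed point $f'$ therefore satisfies

$$(\tau+2)\|f-f'\|_\infty\le2\|f-f'\|_\infty+4\xi,$$

which gives $\|f-f'\|_\infty\le4\xi/\tau$. The logarithm of each nonzero attack weight changes by at most $(4\xi/\tau+\xi)/\tau\le5\xi/\tau^2$. Normalization at most doubles this.

*Part 3.* Suppose that $\max f>2\omega$. At most $m-1$ values of $f$ lie in $[3\omega/2,2\omega]$. So this interval contains an open interval of length $\omega/(2m)$ in which $f$ takes no value. Let $E$ be the nonempty set of points whose value lies above that open interval.

Compare the weight of a move with the weight of staying. For label $+1$, a point outside $E$ enters $E$ with probability at most $me^{-\omega/(2m\tau)}\le\kappa\omega/8$. For label $-1$, a point of $E$ leaves $E$ with at most the same probability. Since $P_+(E)\ge\kappa$,

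$$Q_+(E)\le(1+\omega/8)P_+(E),\qquad Q_-(E)\ge(1-\omega/8)P_-(E).$$

It follows that

$$\ln\frac{Q_+(E)}{Q_-(E)}\le\omega+\frac\omega8+\frac\omega4<\frac{3\omega}2 .$$

But $\ln(Q_+/Q_-)=f\ge3\omega/2$ throughout $E$, a contradiction. The lower bound is symmetric. ∎

## B DAMPED ADVERSARIAL TRAINING SOLVES THE GAME

We prove Theorem 2. Rescale the costs so that $r=1$, and put

$$\omega=\frac{\alpha\eta^2}4,\qquad\beta=\alpha\ln(1/\eta),\qquad\kappa=\frac{\eta}{4dm},\qquad\tau=\min\Big\{\frac{\eta^2}{d\ln m},\ \frac{\omega}{2m\ln(8m/(\kappa\omega))}\Big\}.$$

**Step 1: Estimating the marginals.** Mix each empirical marginal with the uniform distribution, giving the latter weight $\eta/(4d)$. Call the result $\hat P_{y,i}$, and let $\hat P_y=\bigotimes_i\hat P_{y,i}$. Every value has probability at least $\kappa$ under $\hat P_{y,i}$.

By Hoeffding's inequality and a union bound, polynomially many examples make every empirical frequency accurate to within $\kappa\omega/8$, with probability at least $1-\eta$. On this event,

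$$\operatorname{TV}(P_y,\hat P_y)\le d\Big(\frac\eta{4d}+\frac{m\kappa\omega}8\Big)\le\frac\eta2 .$$

A weak feature has log-likelihood ratio at most $\omega/2$ in absolute value. Mixing both classes with the same distribution preserves this bound. Estimation then multiplies each probability by a factor in $[1-\omega/8,1+\omega/8]$. Hence every weak feature satisfies

$$|\ln(\hat P_{+,i}/\hat P_{-,i})|\le\omega .$$

In Steps 2 to 4, we work on this event and take $\hat P$ as the data distribution.

**Step 2: Forbidding large moves.** Let $\bar c_i=c_i$ where $c_i\le\alpha$, and let $\bar c_i=\infty$ elsewhere. Put $\bar c=\sum_i\bar c_i$. For prices $\lambda_\pm\ge\eta^2$, let $f=\sum_if_i$ be the fixed point for $\bar c$, given by Lemma 2. We verify condition (3).

Take $w$ with $c(x,w)\le1$. Form $v$ from $w$ by resetting to $x_i$ each coordinate with $c_i(x_i,w_i)>\alpha$. Such a feature is not cheap, so it is weak. By part 3 of Lemma 3,

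$$|f_i(x_i)-f_i(w_i)|\le4\omega=\alpha\eta^2\le\lambda_yc_i(x_i,w_i).$$

Summing over the coordinates gives

$$yf(v)+\lambda_y\bar c(x,v)\le yf(w)+\lambda_yc(x,w)\le yf(w)+\lambda_y,$$

which proves (3).

**Step 3: Choosing the prices.** Let $\mu_y(\lambda)$ be the expected cost of $A^f$ on class $y$, where $f$ is the fixed point at prices $\lambda=(\lambda_+,\lambda_-)$. We find prices such that, for both labels,

$$\sqrt{\mu_y}\le1+3\sqrt\beta,\qquad\text{and}\qquad\sqrt{\mu_y}\ge1+2\sqrt\beta\ \text{ or }\ \lambda_y=\eta^2. \tag{4}$$

Use the entropy bound from Lemma 1 to compare the attack with staying at $x$. Together with part 1 of Lemma 3, this gives

$$\lambda_y\mu_y\le2\|f\|_\infty+\tau d\ln m\le2d\ln(m/\kappa)+1 .$$

So $\mu_y<1$ whenever $\lambda_y=\Lambda$, where $\Lambda=2d\ln(m/\kappa)+2$.

Let $s=(1+\frac52\sqrt\beta)^2$. On the square $[\eta^2,\Lambda]^2$, consider the map that replaces each $\lambda_y$ by $\lambda_y+\mu_y(\lambda)-s$, clipped to $[\eta^2,\Lambda]$. It is continuous by part 2 of Lemma 3. By Brouwer's theorem it has a fixed point $\lambda^*$. Neither coordinate equals $\Lambda$, since that would require $\mu_y\ge s>1$. Hence, for each label, either $\mu_y(\lambda^*)=s$, or $\lambda_y^*=\eta^2$ and $\mu_y(\lambda^*)\le s$.

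The algorithm searches a square grid of spacing $\xi$ that starts at $(\eta^2,\eta^2)$. Since $\mu_y\le d$, part 2 of Lemma 3 shows that rounding $\lambda^*$ down to the grid changes $\mu_y$ by at most $d(e^{10\xi/\tau^2}-1)$. An inverse-polynomial $\xi$ makes this at most $\sqrt\beta/4$.

At each grid point, run damped AT from zero with $\gamma=\tau/(\tau+2)$. A round takes $O(dm^2)$ operations by Lemma 2. By Theorem 1, polynomially many rounds give an additive $\tilde f$ with $\|\tilde f-f\|_\infty\le\eta^2$. They also give estimates $\tilde\mu_y$ within $\sqrt\beta/4$ of $\mu_y$, because an error $\zeta$ in $f_i$ changes its attack probabilities by a factor within $e^{\pm2\zeta/\tau}$.

Accept a grid point if, for both labels,

$$\tilde\mu_y\le s+\tfrac12\sqrt\beta,\qquad\text{and}\qquad\tilde\mu_y\ge s-\tfrac12\sqrt\beta\ \text{ or }\ \lambda_y=\eta^2 .$$

The rounding of $\lambda^*$ is accepted. The number $s$ is at distance at least $\sqrt\beta$ from both $(1+2\sqrt\beta)^2$ and $(1+3\sqrt\beta)^2$. So every accepted point satisfies (4).

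At an accepted point, output $h=h_{\tilde f,\theta}$. Output the attack $A^{\tilde f}$, cut off at budget $r^+$ as in Lemma 1. We run enough rounds that $A^{\tilde f}_y(\cdot\mid x)$ and $A^f_y(\cdot\mid x)$ are within $\eta/2$ in total variation for all $x$ and $y$. We also take enough examples that the failure probability in Step 1 is at most $\eta/2$. Both requirements keep the resources polynomial.

**Step 4: Concentration of the cost.** Given $y$, the cost $C=c(x,z)$ of $A^f$ is a sum of independent variables in $[0,\alpha]$. Its mean is $\mu_y$, and its variance is at most $\alpha\mu_y$. Bernstein's inequality gives

$$\mathbb P\Big(C>\mu_y+\sqrt{2\beta\mu_y}+\tfrac23\beta\ \Big|\ y\Big)\le\eta .$$

By (4), the threshold here is at most $(\sqrt{\mu_y}+\sqrt\beta)^2\le r^+$. So $\mathbb P(C>r^+)\le\eta$.

If $\lambda_y=\eta^2$, then $\lambda_y(1-C)_+/(2\eta)\le\eta/2$. Otherwise, (4) gives $\mu_y-1\ge2\sqrt{\beta\mu_y}$, and the Chernoff bound yields

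$$\mathbb P(C<1\mid y)\le\exp\Big(-\frac{(\mu_y-1)^2}{2\alpha\mu_y}\Big)\le\eta^2\le\frac\eta2 .$$

In both cases, the third term of Lemma 1 is at most $\eta/2$.

Under $\hat P$, Lemma 1 now bounds the expected gap of $h$ and the cut-off attack $A^f$ by

$$\frac\eta2+\frac{\eta^2+\eta^2}{2\eta}+\frac\eta2+\eta=3\eta .$$

Using $A^{\tilde f}$ in place of $A^f$ adds at most $\eta/2$.

**Step 5: Returning to the true distribution.** Replacing $\hat P$ by $P$ changes $R_r(h)$ and every $U(A,h')$ by at most $\eta/2$. This adds at most $\eta$ to the gap. The gap never exceeds $1$, so the failure event of Step 1 adds at most $\eta/2$. The total is $5\eta$.

If all features are cheap, Step 2 needs no bound on likelihood ratios. We may then use the add-one estimator with $n$ examples of each class, and set $\kappa=1/(n+m)$. Its expected Kullback–Leibler error is at most $(m-1)/(n+1)$ per feature. Summing over the features and applying Pinsker's inequality gives $\mathbb E\operatorname{TV}(P_y,\hat P_y)\le\eta/2$ for $n\ge2dm/\eta^2$. This suffices in Step 5. ∎

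## C REAL-VALUED FEATURES

We prove Corollary 2.

**The case $p=\infty$.** Draw $n$ examples of each class, and let $\hat P_y$ be the product of the empirical marginals. We first show that $\hat P$ approximates the robust risk of all classifiers at once.

For any classifier and label, the set $E$ of inputs that can be attacked successfully is a union of cubes of side $2\varepsilon$. Every axis-parallel section of $E$ is a union of intervals of length at least $2\varepsilon$. So it meets $[0,1]$ in at most $M=2+1/(2\varepsilon)$ intervals. Replacing the marginals one at a time and applying Fubini's theorem gives

$$|P_y(E)-\hat P_y(E)|\le2M\sum_{i=1}^d\sup_t\big|P_{y,i}([0,t])-\hat P_{y,i}([0,t])\big| .$$

The right side does not depend on the classifier. By the Dvoretzky–Kiefer–Wolfowitz inequality, its expectation is $O(dM/\sqrt n)$. Choose a polynomial $n$ that makes this at most $\eta/2$.

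Let $\mathcal X_i$ consist of the numbers $a$ and $a-\varepsilon$, for all observed values $a$ of feature $i$. Apply Theorem 2 to $\hat P$ on these sets, with the $\ell_\infty$ cost and $\alpha=1$. Call the resulting classifier $h$.

Let $q_i(z)$ be the largest element of $\mathcal X_i$ that is at most $z$, or the smallest element if there is none. If $a$ is an observed value and $|z-a|\le\varepsilon$, then $a-\varepsilon\le q_i(z)\le a+\varepsilon$. So the robust risk of the additive classifier $h\circ q$ under $\hat P$ is at most that of $h$ in the finite game.

The value of the finite game is at most that of the real-valued game under $\hat P$, because it allows fewer attacks. Applying the uniform bound once to $h\circ q$ and once to the value gives

$$\mathbb E\,R(h\circ q;\varepsilon)\le V(\varepsilon)+6\eta .$$

**The case $p<\infty$.** Let $\zeta=\eta\varepsilon/3$. Let $q$ clip each coordinate to $[0,1]$ and round it to a grid in $[0,1]$ of spacing at most $\zeta/d$. For $x\in[0,1]^d$, we have $\|q(x)-x\|_p\le\zeta$. Moreover, $\|z-x\|_p\le\varepsilon$ implies $\|q(z)-q(x)\|_p\le\varepsilon+2\zeta$.

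Apply Theorem 2 to the law of $q(x)$, with budget $(\varepsilon+2\zeta)^p$. Rounding preserves independence and weakness. If $\alpha\ge\min\{1,\varepsilon^{-p}\}$, then all features are cheap. So the hypothesis of the theorem holds in either case.

The robust risk of $h\circ q$ at radius $\varepsilon$ is at most that of $h$ in the finite game. Put $K=(1+4\sqrt{\alpha\ln(1/\eta)})^{2/p}$. The benchmark in Theorem 2 has radius $K(\varepsilon+2\zeta)$. Every point within this distance of $q(x)$ is within

$$K(\varepsilon+2\zeta)+\zeta\le(1+\eta)K\varepsilon=\varepsilon^+$$

of $x$. So the benchmark is at most $V(\varepsilon^+)$, which completes the proof. ∎
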